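# Online Observability and the Identification of Rules and States of Boolean Control Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Dai, Liu, Chen and Pang stated that a Boolean control network (BCN) of known size is identifiable iff it is controllable and online observable. We give a short proof of this equivalence when identification means that one adaptive experiment, started in any state, determines the updating rules and the state sequence up to a common relabelling. If only the rules are required, as in the wording of their definition, the condition remains sufficient but is not necessary. For that reading we give a four-state counterexample, and prove that the exact condition is controllability together with pairwise distinguishability of states. The main step is a compressed form of an argument of Moore.

**Keywords:** Boolean control network, Online observability, Controllability, Identification, Homing sequence

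## 1. Introduction

Kauffman (1969) modelled a genetic regulatory system as a collection of on/off variables that update one another in discrete time. In practice the update laws are rarely given, and only some of the variables can be measured. This raises the question of when the laws can be recovered from measurements.

### 1.1 Boolean control networks

A BCN adds inputs and outputs to Kauffman's model. At each time an experimenter reads an output, which depends on the hidden state, and applies an input, which moves the state. We consider a single run without resets. The numbers of input-nodes, state-nodes and output-nodes are known.

### 1.2 Related work: control-theoretical properties

*Observability.* Several inequivalent notions are compared by Zhang and Zhang (2016). In the terminology of Wu et al. (2020), Type-II observability allows a separate input sequence for each pair of states to be distinguished, while Type-III asks for one sequence that serves all pairs. Wu et al. introduced online observability, in which the inputs may react to the outputs. In automata theory this is the existence of an adaptive distinguishing sequence (Lee and Yannakakis, 1996).

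*Identifiability.* Cheng and Zhao (2011) gave controllability with Type-III observability as the criterion for identifiability. Wu et al. (2020, Lemma 5) replaced Type-III by online observability. Their proof is the only one of that statement we know. It introduces two kinds of trees, locates a tree in the data, names the states by its leaves, and then visits and tests every transition. It thus resembles the checking experiments of Hennie (1964). Wang, Feng and Cheng (2021) obtain identifiability from a weaker observability condition, in a framework that also admits multiple samples.

*Machine identification.* The closest precedent for our method is Moore (1956). He identified a strongly connected machine with pairwise distinguishable states by treating all candidate machines together and determining the final state, that is, by a homing experiment. It is classical that such a machine has a checking sequence (see Lee and Yannakakis, 1996). Our Lemma 2 is a version of these results and is not new, although we prove it in full. Zhang (2023) surveys the role of Moore's work in the observability of BCNs.

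### 1.3 Our contribution

Firstly, we give a short proof of both directions of the criterion of Wu et al., for adaptive identification of the rules together with the states (Theorem 1). The proof treats the two tasks separately. The rules are determined by any input sequence that has the largest possible number of different responses, counted over all networks of the given size and all initial states. Online observability then supplies the initial state. No tree is reconstructed, the network is never steered to a chosen state, and no transition is tested individually.

Secondly, we show that the interpretation matters. The definition in Wu et al. mentions only the rules, although their construction also attaches states to the data. **If only the rules are required, the necessity of online observability is false**, so their equivalence cannot be proved under that literal reading. We prove all of it that remains true there, namely sufficiency and the necessity of controllability, as part of an exact criterion (Theorem 2).

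Section 2 fixes the definitions and Section 3 treats online observability. Section 4 states the theorems and gives the counterexample. Section 5 concludes, and Appendix A contains the proofs, which rely on no outside result.

## 2. Preliminaries

### 2.1 Boolean control networks

Fix $\ell,m,n\ge 1$. The sets of inputs, states and outputs are $\mathcal I=\{0,1\}^\ell$, $\mathcal S=\{0,1\}^m$ and $\mathcal O=\{0,1\}^n$. Networks that we compare always share these sets.

**Definition 1 (Boolean control network).** A BCN $\mathcal B$ is given by *updating rules* $\sigma:\mathcal I\times\mathcal S\to\mathcal S$ and $\rho:\mathcal S\to\mathcal O$. It evolves by
$$s(t+1)=\sigma(i(t),s(t)),\qquad o(t)=\rho(s(t)).$$

We omit the dependency graph of the nodes, since only the rules matter here. For a finite, possibly empty, input sequence $w$, let $\sigma(w,s)$ be the state reached from $s$. Let $H(s,w)$ be the output sequence produced on the way, beginning with $\rho(s)$. Primed symbols refer to a second BCN $\mathcal B'$.

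The *behaviour* of a state $s$ is the function $\beta(s):w\mapsto\rho(\sigma(w,s))$. Directly from this definition,
$$\beta(s)=\beta'(s')\ \Longrightarrow\ \rho(s)=\rho'(s')\ \text{ and }\ \beta(\sigma(w,s))=\beta'(\sigma'(w,s'))\ \text{ for all } w. \tag{1}$$

A *relabelling* from $\mathcal B$ to $\mathcal B'$ is a bijection $f:\mathcal S\to\mathcal S$ such that $\sigma'(i,f(s))=f(\sigma(i,s))$ and $\rho'(f(s))=\rho(s)$ for all $i$ and $s$. It satisfies $\beta'(f(s))=\beta(s)$, so measurements can determine a BCN at most up to relabelling.

### 2.2 Control-theoretical properties of BCNs

**Definition 2 (Controllability and observability).** A BCN is

- *controllable* if for all $s,r\in\mathcal S$ there is $w$ with $\sigma(w,s)=r$;
- *Type-II observable* if $\beta$ is injective;
- *Type-III observable* if $s\mapsto H(s,w)$ is injective for some $w$.

An *experiment* $X$ is a deterministic procedure that first reads $o(0)$. At each time, using only the inputs and outputs so far, it either stops or applies an input and reads the next output. It has *depth at most $k$* if it never applies more than $k$ inputs, and we require finite depth. Applying a fixed input sequence is a special case.

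We write $D_X(\mathcal B,s)$ for the input-output data that $X$ records from the initial state $s$. By induction on time, states with equal behaviours give equal data. We say that $X$ *separates* a set $S$ of states of $\mathcal B$ if $s\mapsto D_X(\mathcal B,s)$ is injective on $S$.

**Definition 3 (Identifiability).** An experiment $X$ *identifies the rules* of $\mathcal B$ if, for every state $s$, every BCN $\mathcal B'$ and every state $s'$,
$$D_X(\mathcal B,s)=D_X(\mathcal B',s')\ \Longrightarrow\ \text{there is a relabelling } f \text{ from }\mathcal B\text{ to }\mathcal B'.$$
It *identifies the rules and states* of $\mathcal B$ if, in addition, $f$ can always be chosen with $f(s)=s'$.

*Remark.* If $f(s)=s'$, then $f$ matches the two state sequences at all times. Nothing is assumed about the competitor $\mathcal B'$ except its size. As in Wu et al., the experiment may depend on $\mathcal B$.

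## 3. The online observability of BCNs

For $S\subseteq\mathcal S$, the states that remain possible after input $i$ and output $o$ form the set
$$\zeta(S,i,o)=\{\sigma(i,s)\mid s\in S,\ \rho(\sigma(i,s))=o\}.$$
Wu et al. assign to each non-empty $S$ a number of steps $\Gamma(S)$. Their recursion can be written as follows.

- $\Gamma(S)\le 0$ iff $|S|=1$.
- $\Gamma(S)\le k+1$ iff $|S|=1$, or there is an input $i$ such that $\sigma(i,\cdot)$ is injective on $S$ and $\Gamma(\zeta(S,i,o))\le k$ for every non-empty $\zeta(S,i,o)$.

If no finite bound holds, then $\Gamma(S)=\infty$.

**Definition 4 (Online observability).** A BCN is *online observable* if $\Gamma(\rho^{-1}(o))<\infty$ whenever $\rho^{-1}(o)$ is non-empty.

The following lemma confirms the meaning that Wu et al. intended for this definition.

**Lemma 1.** *A BCN is online observable iff some experiment separates $\mathcal S$.*

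**Example 1.** Let $\ell=n=1$ and $m=2$, with the following rules.

| $s$ | $s^0$ | $s^1$ | $s^2$ | $s^3$ |
|---|---|---|---|---|
| $\sigma(0,s)$ | $s^1$ | $s^2$ | $s^0$ | $s^0$ |
| $\sigma(1,s)$ | $s^0$ | $s^0$ | $s^3$ | $s^0$ |
| $\rho(s)$ | 0 | 0 | 1 | 1 |

The cycle $s^0\to s^1\to s^2\to s^3\to s^0$ shows controllability. Applying the single input $i(0)=o(0)$ gives the outputs $00$, $01$, $11$, $10$ from the four states, so the BCN is online observable. It is not Type-III observable. A first input $0$ merges $s^2$ with $s^3$, and a first input $1$ merges $s^0$ with $s^1$, in each case before the outputs differ.

## 4. Observability and identifiability

The main result is the criterion of Wu et al. in the following precise form.

**Theorem 1.** *Some experiment identifies the rules and states of a BCN iff the BCN is controllable and online observable.*

Besides Lemma 1, the proof uses two lemmas about the rules alone.

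**Lemma 2 (after Moore).** *There is a fixed input sequence $W$, depending only on $\ell,m,n$, that identifies the rules of every controllable, Type-II observable BCN.*

**Lemma 3.** *If some experiment identifies the rules of a BCN, then the BCN is controllable and Type-II observable.*

These two lemmas are also the two directions of the next theorem.

**Theorem 2.** *Some experiment identifies the rules of a BCN iff the BCN is controllable and Type-II observable. In that case a fixed input sequence suffices.*

States separated by an experiment have different behaviours, so online observability implies Type-II observability by Lemma 1. Hence the condition of Wu et al. is sufficient under the literal wording of their definition, which asks for one input sequence that determines the rules. The next example shows that it is not necessary.

**Example 2.** Let $\ell=n=1$ and $m=2$, with the following rules.

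| $s$ | $s^0$ | $s^1$ | $s^2$ | $s^3$ |
|---|---|---|---|---|
| $\sigma(0,s)$ | $s^0$ | $s^0$ | $s^3$ | $s^1$ |
| $\sigma(1,s)$ | $s^3$ | $s^2$ | $s^2$ | $s^1$ |
| $\rho(s)$ | 0 | 0 | 0 | 1 |

- The BCN is controllable, because of the cycles $s^1\to s^0\to s^3\to s^1$ and $s^1\to s^2\to s^3\to s^1$.
- It is Type-II observable. The first output distinguishes $s^3$ from the other states, input $0$ distinguishes $s^2$ from $s^0$ and $s^1$, and input $1$ distinguishes $s^0$ from $s^1$.
- It is not online observable, because neither input acts injectively on $\rho^{-1}(0)=\{s^0,s^1,s^2\}$.

By Lemma 2, one fixed input sequence determines its rules from every initial state. So this is a counterexample whether or not the inputs may be adaptive, and whether success is demanded from all initial states or from just one. The necessity argument of Wu et al. presumes that the rules can be obtained only through one of their trees, and it is this step that fails.

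Finally, the proof of Theorem 1 also applies when experiments are restricted to fixed input sequences. The definition of Type-III observability then replaces Lemma 1, and we obtain the condition of Cheng and Zhao. Thus each of the following four tasks is possible iff the BCN is controllable and has the observability shown.

| To be identified | By a fixed input sequence | By an adaptive experiment |
|---|---|---|
| Rules | Type-II | Type-II |
| Rules and states | Type-III | Online |

By Examples 1 and 2, the three conditions differ even for controllable BCNs. Among these four readings of identifiability, the one in Theorem 1 is therefore the only one for which the statement of Wu et al. is true.

## 5. Conclusions

For BCNs of known size, controllability and online observability characterize the adaptive identification of rules and states in one run. Once Type-II observability is given, online observability is needed only to recover the states.

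Like the original theorem, our results concern the existence of an experiment. Given its data, a finite search for any pair $(\mathcal B',s')$ that fits them completes the identification. We make no claim that $W$ is short or that this search is efficient.

## Appendix A. Proof

The proofs of the three lemmas are independent of one another and of the theorems.

### A.1 Proof of Theorem 1

(Sufficiency) By Lemma 1, some experiment $X$ separates $\mathcal S$. In particular, $\mathcal B$ is Type-II observable. Perform $X$ and then apply $W$.

Suppose that $(\mathcal B,s)$ and $(\mathcal B',s')$ give the same data. Then $X$ stops at the same time in both runs, and the data agree in each of the two phases. Lemma 2, applied to the states at which $W$ begins, gives a relabelling $f$ from $\mathcal B$ to $\mathcal B'$. Since $f$ preserves behaviours,
$$D_X(\mathcal B,f^{-1}(s'))=D_X(\mathcal B',s')=D_X(\mathcal B,s).$$
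As $X$ separates $\mathcal S$, we obtain $f(s)=s'$.

(Necessity) Let $X$ identify the rules and states of $\mathcal B$. By Lemma 3, $\mathcal B$ is controllable and $\beta$ is injective. If $D_X(\mathcal B,s)=D_X(\mathcal B,s')$, then Definition 3 with $\mathcal B'=\mathcal B$ gives a relabelling that takes $s$ to $s'$. Hence $\beta(s)=\beta(s')$, and so $s=s'$. Thus $X$ separates $\mathcal S$, and $\mathcal B$ is online observable by Lemma 1. ∎

### A.2 Proof of Lemma 1

Let $S$ be a non-empty set on which $\rho$ is constant. We show by induction on $k$ that $\Gamma(S)\le k$ iff an experiment of depth at most $k$ separates $S$. This is immediate if $k=0$ or $|S|=1$.

Let $|S|>1$. An experiment that stops at once does not separate $S$. Any other experiment of depth at most $k+1$ consists, on $S$, of a common first input $i$ and, for each next output $o$, an arbitrary continuation $X_o$ of depth at most $k$. It separates $S$ iff $\sigma(i,\cdot)$ is injective on $S$ and each $X_o$ separates $\zeta(S,i,o)$. By induction, such $i$ and $X_o$ exist iff $\Gamma(S)\le k+1$.

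Since $o(0)$ is read before any input is applied, $\mathcal S$ can be separated iff each non-empty $\rho^{-1}(o)$ can. ∎

### A.3 Proof of Lemma 2

Each input sequence partitions the finite set of all pairs (BCN, initial state) according to the output sequence produced. Choose $W$ so that this partition has as many classes as possible. Appending inputs to $W$ can only refine the partition, and therefore leaves it unchanged. Consequently, if $H(s,W)=H'(s',W)$, the final states $p=\sigma(W,s)$ and $p'=\sigma'(W,s')$ satisfy $\beta(p)=\beta'(p')$.

Now let $\mathcal B$ be controllable and Type-II observable. Every state of $\mathcal B$ is reachable from $p$, so (1) gives
$$\beta(\mathcal S)\subseteq\beta'(\mathcal S).$$
The left side has exactly $2^m$ elements and the right side has at most $2^m$. Hence the two sets are equal, $\beta'$ is injective, and $f=(\beta')^{-1}\circ\beta$ is a bijection of $\mathcal S$.

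For every state $x$ we have $\beta(x)=\beta'(f(x))$. So (1) gives $\rho'(f(x))=\rho(x)$ and, for every input $i$,
$$\beta'\big(\sigma'(i,f(x))\big)=\beta\big(\sigma(i,x)\big)=\beta'\big(f(\sigma(i,x))\big).$$
Since $\beta'$ is injective, $f$ is a relabelling. ∎

### A.4 Proof of Lemma 3

Suppose that $r$ is not reachable from $s$. Change the output of $r$ and nothing else. The data from $s$ stay the same. But the number of states with the old output $\rho(r)$ drops by one, so the new BCN is not a relabelling of $\mathcal B$. This contradicts the hypothesis, so $\mathcal B$ is controllable.

Suppose next that $\beta(p)=\beta(q)$ with $p\ne q$. Form $\mathcal B'$ by redirecting to $p$ every transition that enters $q$, keeping $\rho$. Run both BCNs from $p$ on the same inputs. By (1) and induction on time, the two current states always have the same behaviour *in $\mathcal B$*, because replacing $q$ by $p$ preserves that behaviour. So the outputs agree, and hence so do the data of every experiment. But $\mathcal B'$ cannot reach $q$ from $p$, so it is not a relabelling of the controllable BCN $\mathcal B$. This contradiction shows that $\beta$ is injective. ∎
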